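# The Memory Cost of Online Sparse Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online sliced inverse regression maintains a $p\times H$ table of slice means, although a sliced single-index model with $s$ relevant covariates is described by only $s+H$ numbers. We determine what is lost when less is stored. Let $\lambda$ be the signal strength, $M$ the number of bits of memory and $R=\max\{1,pH/M\}$. For weak signals and $p\ge s^2H$, the optimal one-pass sample size for squared error $\varepsilon$ is, up to logarithmic factors,
$$\frac1\lambda\left\{\frac s\varepsilon\Big(1+\frac pM\Big)+\sqrt{\frac{sH}{\varepsilon}}+R+\sqrt{sHR}\right\}.$$
The lower bound holds for all estimators, with no limit on computation. The upper bound allows an unknown covariance matrix and is attained in polynomial time when $s\le R$. If $s\le H$, matching batch estimation therefore requires as much memory as the whole table. With memory nearly linear in $p$, we find the optimal sample size for every sparsity level. For a Lipschitz inverse regression curve, its dependence on $\lambda$ worsens from $\lambda^{-5/4}$ in batch to $\lambda^{-3/2}$.

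## 1. Introduction

Sufficient dimension reduction replaces a covariate vector $x\in\mathbb R^p$ by a few linear combinations that carry all its information about a response $y$. With one combination, the model is
$$y\perp\!\!\!\perp x\mid \beta^{T}x. \tag{1.1}$$
Sliced inverse regression (SIR), due to Li [1], estimates $\beta$ without specifying the link. It cuts the range of $y$ into $H$ slices and compares the means of $x$ across them. When $\beta$ has $s$ nonzero entries and $H$ is bounded, sparse versions of SIR reach squared errors of order $s\log p/(n\lambda)$, where $\lambda$ is the nonzero eigenvalue of the kernel matrix; see [2–5]. But $H$ cannot always be kept bounded, because the slices must resolve the curve $E(x\mid y)$ [6]. A Lipschitz curve with variance $\lambda$ can require about $\lambda^{-1/2}$ slices.

For data streams, Chavent et al. [7] gave a blockwise method, and Cai, Li and Zhu [8] gave methods that update after each observation. Cheng, Cui and Xu [9] treated large $p$ by combining Lasso-SIR [3] with incremental principal component analysis (PCA) and the truncated gradient. They avoid the inverse covariance matrix but still maintain a $p\times H$ table, and they leave open the accuracy gap between their method and batch Lasso-SIR. This raises a basic question: how much must an online method remember to be as accurate as a batch method? The population table has rank one. One might therefore expect $O(p+H)$ numbers to suffice, just as linear memory suffices for streaming PCA [10] and sparse linear regression [11].

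In this article we show that this expectation is false, and we find the tradeoff between memory and sample size. Table 1 shows the case $s\le H$.

**Table 1.** Optimal value of $n\lambda$, up to logarithms, for fixed accuracy, weak signals, $s\le H$ and $p\ge s^2H$.

| Memory | Optimal $n\lambda$ |
|---|---|
| $M\ge pH$, including batch estimation | $\sqrt{sH}$ |
| $p/s\le M\le pH$ | $H\sqrt{sp/M}$ |
| $M\le p/s$ | $pH/M$ |

The closest earlier lower bounds concern a known link. Steinhardt and Duchi [12] and Braverman et al. [13] obtained bounds of the form $sp/(M\varepsilon)$ for sparse regression and sparse means. These impose no cost once $M$ exceeds $p$. Our term $R$ is analogous to Shamir's hide-and-seek bound [14], and $\sqrt{sH/\varepsilon}$ is a batch term of the kind found in sparse PCA [15]. A square-root dependence on the number of bits is known for distributed testing of a dense Gaussian mean without interaction [16, 17]. Memory bounds for tensor, planted and non-Gaussian component models appear in [18–20], and for nonparametric regression and mean estimation in [21, 22]. To our knowledge, none of these results gives the joint cost of an unknown support and an unknown link.

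There are two main contributions. The first is the lower bound $\sqrt{sHR}$, which holds even though an estimator may redirect its memory according to what it has seen. The proof combines a coupling that removes one relevant covariate with a stopping argument. It uses the Fisher information bound of Barnes, Han and Özgür [23]. The second is a matching algorithm, which divides its memory between covariates and slices. It borrows from diagonal thresholding [2], the small-subset search for sparse PCA [24] and iterative hard thresholding [25].

Section 2 presents the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Sparse Sliced Inverse Regression with Limited Memory

As in [9], the slices $I_1,\dots,I_H$ are intervals specified in advance. Let $h(y)$ be the index of the slice containing $y$. Assume $Ex=0$, and put $\Sigma=Exx^T$ and $\eta=\Sigma\beta$. Under (1.1) and the linearity condition,
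$$d_h:=E[x\,1\{y\in I_h\}]=H^{-1}\psi_h\,\eta$$
for some $\psi\in\mathbb R^H$. On $\mathbb R^H$ we use $\langle g,\psi\rangle_H=H^{-1}\sum_hg_h\psi_h$ and its norm $\|\cdot\|_H$. The Euclidean and Frobenius norms are written $|\cdot|$.

Every $g\in\mathbb R^H$ defines an artificial response $g_{h(y)}$, whose regression coefficient on $x$ is
$$\theta_g=\Sigma^{-1}E[g_{h(y)}x]=\langle g,\psi\rangle_H\,\beta. \tag{2.1}$$
Once $g$ is correlated with $\psi$, what remains is a sparse regression. Lasso-SIR obtains such a $g$ from the whole table. We must find one from a part of it.

Throughout,
$$\ell=\log\frac{pH}{\lambda\varepsilon},\qquad R=\max\Big\{1,\frac{pH}M\Big\},\qquad L=\min\Big\{H,\frac{M}{p\,\ell^{C_0}}\Big\},$$
where $C_0$ is a large constant. Thus $L$ is the number of statistics that we can afford per covariate. It may be less than one.

### 2.1 Learning the Artificial Response

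Each call to one of the following routines uses $n_0$ fresh observations. The integer $k$ is a guess at the number of large entries of $\eta$. An *$(m,k)$-sample* is a random set $J$ that contains each coordinate independently with probability $\min\{1,4m/k\}$. The current attempt is abandoned if $|J|>64pm/k$, or if a routine has no valid output.

**Search$(k)$.** Set
$$m=\lceil kL/H\rceil,\qquad b=\min\{H,\lceil kL\rceil\},\qquad q=\lceil 1/(kL)\rceil .$$
Draw an $(m,k)$-sample and split it into $q$ nearly equal blocks, to be processed one after another. Split the slices into $b$ nearly equal groups, and draw independent random signs $\sigma_1,\dots,\sigma_H$. Put $n_1=\lfloor cn_0/(qb)\rfloor$ for a small constant $c$.

For a block $J'$, form a matrix $Y$ with $b$ columns. Column $l$ is $n_1^{-1/2}\sum\sigma_{h(y_i)}x_{i,J'}$, summed over the first $n_1$ observations that fall in group $l$. Form an independent copy $Y'$ in the same way. Return the maximizer of
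$$w^TYY'^Tw \tag{2.2}$$
over all blocks and all $w$ supported in the block with $m$ nonzero entries, each equal to $\pm m^{-1/2}$.

**Score$(w)$.** Compute $\hat g_h=(H/n_0)\sum_i1\{y_i\in I_h\}\,w^Tx_i$, and return $g=\hat g/\|\hat g\|_H$.

**Enlarge$(g,k)$.** Put $m'=\lceil k\min\{1,L\}\rceil$ and draw an $(m',k)$-sample $J$. Estimate $E[g_{h(y)}x_j]$ for each $j\in J$ by a median of means. Keep the signs of the $m'$ estimates largest in absolute value, set the other entries to zero, and normalize.

### 2.2 The Algorithm

The last routine estimates (2.1).

**Regress$(g)$.** Start from $\theta=0$ and repeat the following $O(\ell)$ times. Estimate the gradient $E[x(x^T\theta-g_{h(y)})]$ by coordinatewise medians of means, treating $\min\{p,\lfloor pL\rfloor\}$ coordinates at a time. Take a gradient step of size $1/\kappa$, with $\kappa$ as in (C1) below, and retain the $\bar s=\lceil(1+4\kappa^4)s\rceil$ largest entries. A running list of these entries suffices, so the full gradient is never stored.

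> **Algorithm 1.** Online sparse SIR with $M$ bits
>
> For each power of two $k\le s$, repeat steps 1–4 a sufficiently large constant number of times.
>
> 1. Set $w\leftarrow$ Search$(k)$ and $g\leftarrow$ Score$(w)$.
> 2. If $kL>1$, set $w\leftarrow$ Enlarge$(g,k)$ and $g\leftarrow$ Score$(w)$.
> 3. Set $\theta\leftarrow$ Regress$(g)$.
> 4. If $\theta$ has the largest norm so far, store it as $\hat\theta$.
>
> **Output:** $\hat\beta=\hat\theta/|\hat\theta|$.

## 3. Convergence Properties

Fix a constant $\kappa\ge4$. Let $2\le s\le p$, $H\ge2$, $0<\lambda\le1$ and $0<\varepsilon\le1/100$, with $p$ larger than an absolute constant. The observations are independent copies of $(x,y)$ satisfying the following conditions.

- **(C1)** $Ex=0$, $\Sigma\succeq\kappa^{-1}I$, and $E\exp\{(v^Tx)^2/\kappa\}\le2$ for every unit vector $v$.
- **(C2)** Model (1.1) holds for a unit vector $\beta$ with at most $s$ nonzero entries, and $E(x\mid\beta^Tx)$ is linear in $\beta^Tx$.
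- **(C3)** $1/(2H)\le P(y\in I_h)\le2/H$ for every $h$.
- **(C4)** $\operatorname{var}\{E(\beta^Tx\mid h(y))\}\ge\lambda$.

An *$M$-bit estimator* reads the observations once and keeps a state in $\{0,1\}^M$ between them. Its updates and output are arbitrary measurable maps, which may depend on the time and on a free random seed. It *succeeds* if $\sin^2\angle(\hat\beta,\beta)\le\varepsilon$ with probability at least $2/3$ under every distribution satisfying (C1)–(C4). Let $n^*$ be the least sample size at which some $M$-bit estimator succeeds. Batch estimation corresponds to arbitrarily large $M$.

We write $A\lesssim B$ if $A\le\ell^CB$ for a constant $C$ depending only on $\kappa$, and $A\asymp B$ if also $B\lesssim A$. Define
$$\Phi=\frac s\varepsilon\Big(1+\frac pM\Big)+\sqrt{\frac{sH}\varepsilon}+R+\sqrt{sHR}.$$
In the statements below, $C$ is a sufficiently large constant and $M\ge\ell^C(s+H)$. Up to logarithms, this is the memory needed to store $\beta$ and $\psi$.

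**Theorem 1.**

(a) Algorithm 1 succeeds with $n\lesssim\Phi/\lambda+H$ observations. Its running time is $(2p)^{\lceil s/R\rceil}$ times a polynomial in $n$ and $p$.

(b) If Search always uses $m=1$, the algorithm runs in polynomial time and succeeds with $n\lesssim(\Phi+s\sqrt H)/\lambda+H$.

(c) If $H\le p$ and $M\ge\ell^Cp$, a polynomial-time estimator based on power iteration succeeds with $n\lesssim(s/\varepsilon+\sqrt{pH})/\lambda$.

**Theorem 2.** If $H\le p$ and $\lambda H\le\ell^{-C}$, then
$$\lambda n^*\gtrsim\frac s\varepsilon\Big(1+\frac pM\Big)+\sqrt{\frac{sH}\varepsilon}+R+\sqrt{R\min\{sH,p,M\}} .$$

The last term is the difficult one. Revealing the link to the estimator leaves only the first term, and a direct comparison with pure noise gives only $R$. To go further, we must rule out a feedback in which slight knowledge of $\beta$ improves the estimate of $\psi$, which in turn improves the estimate of $\beta$. Theorem 1(c) shows that this feedback does occur once $n\lambda$ reaches $\sqrt{pH}$.

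Together the two theorems give the main result.

**Theorem 3.** Assume $H\le p$ and $\lambda H\le\ell^{-C}$.

(a) If $p\ge s^2H$, or if $sH\le\min\{p,M\}$, then $n^*\asymp\Phi/\lambda$.

(b) If $M=\lceil\ell^Cp\rceil$, then for every $2\le s\le p$,
$$n^*\asymp\frac1\lambda\Big(\frac s\varepsilon+\min\{H\sqrt s,\sqrt{pH}\}\Big).$$

**Corollary 4.** Let $\varepsilon=1/100$, $p\ge s^2H$ and $\lambda H\le\ell^{-C}$. Up to logarithmic factors, the least memory that attains the batch sample size is
$$p\Big(1+\frac{H^2}{s+H}\Big).$$

Thus nearly linear memory loses nothing exactly when $H\lesssim\sqrt s$. When $H\ge s$, the $p\times H$ table kept in [9] has the optimal size.

The weak-signal assumption holds, up to logarithms, when $H$ is the number of slices needed to resolve a Hölder curve of order at least $1/2$. This yields a statement in which slices do not appear. Its lower bound covers estimators that use the exact responses in any way.

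**Corollary 5.** Fix $\alpha\in[1/2,1]$ and $\varepsilon=1/100$. Replace (C3) and (C4) by the assumptions that $y$ is uniform on $[0,1]$ and that $E(\beta^Tx\mid y)$ is $\alpha$-Hölder with constant one and has variance at least $\lambda$. Take $\ell=\log(p/\lambda)$, and suppose $\lambda\le\ell^{-C}$ and $p\ge s\lambda^{-1/(2\alpha)}$. Then
$$n^*\asymp\begin{cases}s/\lambda+\sqrt s\,\lambda^{-1-1/(4\alpha)}&\text{in batch},\\[2pt] s/\lambda+\sqrt s\,\lambda^{-1-1/(2\alpha)}&\text{with }M=\lceil\ell^Cp\rceil .\end{cases}$$

For bounded $s$, the smallest usable signal in batch is therefore the nonparametric testing rate $n^{-4\alpha/(4\alpha+1)}$. With nearly linear memory it is the nonparametric estimation rate $n^{-2\alpha/(2\alpha+1)}$.

## 4. Conclusion

We have determined the sample size of online sparse SIR as a function of its memory. When the link must be learned along with the support, linear memory has a polynomial statistical cost, and avoiding that cost can require memory for the whole table of slice means.

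The results concern one index and do not determine the logarithmic factors. The lower bound assumes a weak signal. When $p<s^2H$, the bounds need not match at every memory size. We also do not know whether the term $s\sqrt H$ in Theorem 1(b) is necessary for polynomial time.

## Appendix

### 1. Proof of Theorem 1

Condition (C1) gives $\Sigma\preceq\kappa I$. By (C3) and (C4),
$$\lambda\le2H\sum_h(\beta^Td_h)^2\le2\kappa^2\|\psi\|_H^2.$$
Put $T=n_0\|\psi\|_H^2$. Write $A\gg B$ when $A/B$ exceeds a sufficiently large power of $\ell$. There are $O(\ell)$ calls, so we may take $T\gg\Phi$ and $n_0\gg\Phi+H$. In part (b) we may also take $T\gg s\sqrt H$. Note that $R\le H/L\lesssim R$.

For a unit vector $v$, (C1) and (C3) give $E[\exp\{(v^Tx)^2/\kappa\}\mid h(y)]\le4H$. Hence, given any union of slices, $v^Tx$ has squared sub-Gaussian norm $O(\ell)$. In particular,
$$E[g_{h(y)}^2(v^Tx)^2]\lesssim\|g\|_H^2. \tag{A.1}$$

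The $s$ largest squared entries of $\eta$ sum to at least $(\beta^T\eta)^2\ge\kappa^{-2}$. Grouping them dyadically, we find a power of two $k\le s$ for which $k$ entries satisfy $\eta_j^2\gtrsim1/k$. Call these entries *heavy*. Steps 1–3 concern this $k$.

**Step 1: Search.** We show that, with probability bounded below by a positive constant,
$$(w^T\eta)^2\gtrsim m/k. \tag{A.2}$$
By the Chebyshev and Markov inequalities, with probability at least $5/9-1/16$ the sample has admissible size and contains $m$ heavy coordinates. If $q>1$, then $m=1$. In every case, therefore, some candidate $w_*$ satisfies (A.2).

The conditional mean of $\sigma_{h(y)}x$ in group $l$ is $\nu_l\eta$, where
$$\nu_l=\frac{\sum_{h\in\text{group }l}\sigma_h\psi_h}{H\,P(\text{group }l)} .$$
Over the signs, $E|\nu|^2\ge cb^2\|\psi\|_H^2/H$ and $E|\nu|^4\le3(E|\nu|^2)^2$. By the Paley–Zygmund inequality, with probability at least $1/12$,
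$$\Omega:=n_1|\nu|^2\gtrsim\frac{Tb}{qH}.$$

Since $n_0\gg qb$, every group receives its observations within the allotted time with high probability. For fixed $w$, the vector $Y^Tw$ has independent entries, mean $\sqrt{n_1}(w^T\eta)\nu$, and sub-Gaussian noise with variance proxy $O(\ell)$. Bernstein's inequality and a union bound over at most $(2p)^m$ candidates give, with high probability,
$$\big|w^TYY'^Tw-\Omega(w^T\eta)^2\big|\le\tfrac12\Omega(w^T\eta)^2+C\ell^2(\sqrt{bm}+m)$$
for all candidates. Comparing the maximizer with $w_*$ proves (A.2), provided that
$$T\gg qHk\big\{(bm)^{-1/2}+b^{-1}\big\}.$$
Up to a constant, the right side is bounded as follows.

- If $kL\le1$, it is at most $H/L$.
- If $1<kL\le H$, it is at most $H\sqrt{k/L}$.
- If $kL>H$, it is at most $k\sqrt{H/m}+k$. This is at most $H\sqrt{k/L}+k$ in (a), and at most $2k\sqrt H$ in (b).

Our choice of $T$ covers each case.

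**Step 2: Score.** For $\|g\|_H=1$, put $\chi(g)=\langle g,\psi\rangle_H^2/\|\psi\|_H^2$. For a unit vector $w$, direct calculation and (A.1) give
$$E\hat g=(w^T\eta)\psi,\qquad E\|\hat g-E\hat g\|_H^2\le\frac{\kappa H}{n_0},\qquad\operatorname{var}\langle\hat g,\psi\rangle_H\lesssim\frac{\|\psi\|_H^2}{n_0}.$$
Thus, if $T(w^T\eta)^2\gg1$, then with probability at least $1-\ell^{-5}$,
$$\chi(g)\gtrsim\min\{1,T(w^T\eta)^2/H\}. \tag{A.3}$$
This applies to (A.2) because $T\gg s$. If $kL\le1$, then $m/k\ge L$, and $T\gg H/L$ gives $\chi(g)\gtrsim1$.

**Step 3: Enlarge.** Suppose $kL>1$. By (A.1), all the quantities $\langle g,\psi\rangle_H\eta_j$, $j\in J$, are estimated to within $\lesssim n_0^{-1/2}$ with high probability. For heavy $j$,
$$n_0\langle g,\psi\rangle_H^2\eta_j^2\gtrsim\frac{T\chi(g)}k\gtrsim\min\Big\{\frac Tk,\frac{T^2m}{k^2H}\Big\}\gg1 .$$
The last step uses $m\ge kL/H$ in (a), and $T\gg s\sqrt H$ in (b).

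With constant probability, $J$ contains $m'$ heavy coordinates. Then every selected coordinate has $\eta_j^2\gtrsim1/k$, and the selected signs agree with those of $\eta$ up to one common sign. Hence $(w^T\eta)^2\gtrsim\min\{1,L\}$. Apply (A.3) again and use $T\gg H/L$. Whether or not Enlarge is called, we obtain
$$\chi(g)\gtrsim\min\{1,T/H\}. \tag{A.4}$$
With enough repetitions, some attempt satisfies (A.4) with probability at least $0.9$.

**Step 4: Regress.** Let $g$ be any vector with $\|g\|_H=1$. Then $\theta_g$ is $s$-sparse and has bounded norm. While $|\theta|$ is bounded, each gradient coordinate has variance $\lesssim1$. There are $\lesssim1+p/M$ blocks. With high probability, all gradient errors in all calls are therefore at most some $e_0$ with $e_0^2\lesssim(1+p/M)/n_0$.

Let $v$ be the vector before thresholding and $\theta^+$ the vector after it. Let $U$ be the union of the retained set and the support of $\theta_g$. At most $s$ entries of $v_U$ are discarded. If any are, at least $\bar s-s$ retained entries lie outside the support of $\theta_g$, and each is at least as large as every discarded entry. Thus $|v_U-\theta^+|\le\sqrt{s/(\bar s-s)}\,|v_U-\theta_g|$, and
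$$|\theta^+-\theta_g|\le\Big(1+\frac1{2\kappa^2}\Big)\Big\{\Big(1-\frac1{\kappa^2}\Big)|\theta-\theta_g|+\sqrt{\bar s+s}\;e_0\Big\}.$$
This contraction keeps the iterates bounded. After $O(\ell)$ iterations the error is at most some $e_1$ with $e_1^2\lesssim s(1+p/M)/n_0$.

Every output is thus within $e_1$ of the line through $\beta$. For an attempt satisfying (A.4),
$$\frac{e_1^2}{|\theta_g|^2}\lesssim\frac sT\Big(1+\frac pM\Big)\Big(1+\frac HT\Big)\lesssim\frac sT\Big(1+\frac pM\Big)+\frac{sH}{T^2}\ll\varepsilon .$$
Here we used that $T\ge R\ge H$ when $M<p$. The output of largest norm has $\sin\angle(\hat\theta,\beta)\le e_1/(|\theta_g|-e_1)\le\sqrt\varepsilon$.

**Resources.** Search stores $O(pmb/(kq)+s+H)=O(pL+s+H)$ numbers. The other routines store at most $O(\ell)$ times this amount. Rounding each number to $O(\ell)$ bits causes negligible error, so $M$ bits suffice. Finally, $m\le\lceil s/R\rceil$. This proves (a) and (b).

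**Part (c).** Now take $T\gg s/\varepsilon+\sqrt{pH}$, so that $T\gg H$. We use power iteration on fresh blocks, as in [10]. Start with a vector $g$ of random signs, for which $\chi(g)\ge1/(2H)$ with probability at least $1/12$. Alternate between normalizing $v=n_0^{-1}\sum_ig_{h(y_i)}x_i$ to obtain $w$, and setting $g\leftarrow$ Score$(w)$.

We have $Ev=\langle g,\psi\rangle_H\eta$, $E|v-Ev|^2\lesssim p/n_0$ and $\operatorname{var}(\eta^Tv)\lesssim1/n_0$. As in Step 2, $T\chi\gg1$ implies $(w^T\eta)^2\gtrsim\min\{1,T\chi/p\}$ with probability at least $1-\ell^{-5}$. Then (A.3) applies and gives
$$\chi_{\rm new}\gtrsim\min\{1,\chi T^2/(pH)\}.$$
So $\chi$ at least doubles until $\chi\gtrsim1$, and it stays at that level. Use $\lceil\log_2(2H)\rceil$ iterations and a constant number of starts, and finish with Step 4. ∎

### 2. Reduction to a Gaussian matrix stream

Assume the hypotheses of Theorem 2. We will use integers $G\le H/2$ and $N$, both bounded by a fixed power of $pH/(\lambda\varepsilon)$. Set
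$$r=\lceil C_1\ell\rceil,\qquad\delta=e^{-r},\qquad a=C_2r\lambda,$$
with $C_1,C_2$ large. Then $r\ge32$, and $NGp\delta$ is as small as we wish. By the weak-signal assumption, we may suppose that $aH\le r^{-7}$.

A *matrix stream* with signal $\Theta\in\mathbb R^{p\times G}$ consists of
$$X_t=\Theta+Z_t+Z_t'+Z_t'',\qquad t=1,\dots,N,$$
where all noise entries are independent standard normal variables. A procedure draws its state $\omega_t\in\{0,1\}^M$ from a Markov kernel depending on $(t,\omega_{t-1},X_t)$.

**Lemma 6.** Suppose an $M$-bit estimator succeeds with at most $NG$ observations. Let $\beta$ have any prior on $s$-sparse unit vectors, and let $u\sim\mathcal N(0,aI_G)$ be independent of it. Then some $M$-bit procedure for the matrix stream with signal $\beta u^T$ achieves $\sin^2\angle(\hat\beta,\beta)\le\varepsilon$ with probability at least $0.64$, where $\hat\beta$ is a function of $\omega_N$.

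*Proof.* After an increasing transformation, take $y$ uniform on $[0,1]$ and slices of equal length. Put $\varpi=2\lfloor H/(2G)\rfloor/H$, which lies in $[1/(2G),1/G]$. For $y\in((l-1)\varpi,l\varpi]$ with $l\le G$, let
$$x\mid y\sim\mathcal N\Big(\frac{u_l\sin(2\pi y/\varpi)}{\sqrt{3r}}\,\beta,\ I_p\Big). \tag{A.5}$$
For $y>G\varpi$, let $x\mid y\sim\mathcal N(0,I_p)$.

The part of $x$ orthogonal to $\beta$ is independent of $(\beta^Tx,y)$, so (C2) holds. Condition (C3) is immediate, and (C1) holds if $|u|\le1$. Each half-period of the sine is a union of slices, so the variance in (C4) is at least
$$\varpi(2/\pi)^2|u|^2/(3r)\ge|u|^2/(15rG).$$
For $C_2$ large, all four conditions hold with probability at least $0.99$ over $u$.

Adjoin $r-1$ independent standard Gaussian matrices to $X_t/\sqrt3$ and apply an orthogonal transformation. This gives $r$ independent matrices with mean $\beta u^T/\sqrt{3r}$ and unit noise. Draw $G$ responses. For a response in the $l$th interval, take an unused copy of column $l$, multiply it by the sine, and add independent noise to restore unit variance. The result has law (A.5).

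A given interval is hit more than $r$ times in a round with probability at most $1/r!\le\delta$. The simulation therefore fails with probability at most $NG\delta\le0.01$. Run the estimator on the simulated data, and fix its best seed. ∎

### 3. A change of measure for finite memory

We identify $p\times G$ matrices with vectors when writing quadratic forms.

**Lemma 7.** Fix a Markov kernel from $\mathbb R^{p\times G}$ to $\{0,1\}^M$, and let $\pi_\xi$ be its output law on input $\xi+Z'+Z''$. There are matrices $F(\xi)$ with
$$0\preceq F(\xi)\preceq3I,\qquad\operatorname{tr}F(\xi)\le5M,$$
such that, whenever $|\Theta|,|\Theta'|\le r^{-2}$ and $\Delta=\Theta'-\Theta$,
$$\sum_\omega\pi_{\xi+\Theta'}(\omega)^r\,\pi_{\xi+\Theta}(\omega)^{1-r}\le\exp\{2r^2\Delta^TF(\xi)\Delta+\delta\}.$$

*Proof.* Let $\mathcal I(\xi)$ be the Fisher information about $\xi$ in the output on input $\xi+Z''$. The score is $E(Z''\mid\omega)$, so $\mathcal I(\xi)\preceq I$. Jensen's inequality gives
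$$\exp\langle v,E(Z''\mid\omega)\rangle\le e^{|v|^2/2}/P(\omega)$$
for all $v$. Hence $|E(Z''\mid\omega)|^2\le2\log(1/P(\omega))$ and $\operatorname{tr}\mathcal I(\xi)\le2M$, as in [23]. Define
$$F(\xi)=2E\,\mathcal I(\xi+Z')+\delta I,$$
which has the stated bounds.

By convexity, the Fisher information of $\pi$ at $\xi+\Theta$ is at most $E\,\mathcal I(\xi+\Theta+Z')$. If $|\Theta|\le r^{-2}$, the density ratio of $\Theta+Z'$ to $Z'$ exceeds $2$ with probability at most $\delta$ under the shifted law. So this Fisher information is at most $F(\xi)$.

Put $\Lambda=\pi_{\xi+\Theta'}/\pi_{\xi+\Theta}$, and take expectations under $\pi_{\xi+\Theta}$. Integrating the derivative of $\sqrt\pi$ along the segment from $\Theta$ to $\Theta'$ gives
$$E(\sqrt\Lambda-1)^2\le\tfrac14\Delta^TF(\xi)\Delta.$$
Taylor's formula on $[0,1+1/r]$, and the bound $(1+1/r)^r\ge2$ beyond that interval, give
$$\Lambda^r-1-r(\Lambda-1)\le8r^2(\sqrt\Lambda-1)^2+2^{-3r}\Lambda^{r+3r^2}.$$
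The ratio $\Lambda$ is a conditional expectation of $\exp(\langle\Delta,Z''\rangle-|\Delta|^2/2)$. Therefore $E\Lambda^{r+3r^2}\le\exp(8r^4|\Delta|^2)\le e^{32}$. Since $E\Lambda=1$ and $2^{-3r}e^{32}\le\delta$, the claim follows. ∎

Let $F_t$ denote $F(Z_t)$ for the kernel used in round $t$ from state $\omega_{t-1}$. It is a function of $(t,\omega_{t-1},Z_t)$ only.

The next lemma allows the signal to depend on the entire first layer of noise. Let $W$ be a random element that includes $Z_1,\dots,Z_N$ and is independent of the other two layers and of the procedure's randomness. Let $\Theta$ and $\Theta'$ be functions of $W$, both of norm at most $r^{-2}$ except on an event of probability $\delta$. Let $Q$ and $P$ be the laws of $(W,\omega_1,\dots,\omega_N)$ under the signals $\Theta$ and $\Theta'$, respectively.

**Lemma 8.** Let $\tau\le N$ be a random time such that $\{\tau\ge t\}$ is determined by $(W,\omega_1,\dots,\omega_{t-1})$, and put $V=\sum_{t\le\tau}\Delta^TF_t\Delta$. If $f\in[0,1]$ is determined by $W$ and the states up to time $\tau$, then
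$$E_Pf\le e^5\{E_Qf+Q(V>1/r)\}+2\delta .$$

*Proof.* Condition on a value of $W$ for which both norms are at most $r^{-2}$. Let $\tau'\le\tau$ be the last time at which the partial sum defining $V$ is at most $1/r$. The summands are predictable given $W$. Hence $\tau'$ is a stopping time, and
$$f'=f1\{\tau'=\tau\}+1\{\tau'<\tau\}$$
is determined at time $\tau'$.

Let $\Lambda$ be the likelihood ratio of the states up to $\tau'$. Applying Lemma 7 round by round gives $E_Q\Lambda^r\le e^{2r+N\delta}\le e^{3r}$. Thus $P(\Lambda>e^5)\le e^{3r-5(r-1)}\le\delta$, and $E_Pf'\le e^5E_Qf'+\delta$. Use $f\le f'\le f+1\{V>1/r\}$ and average over $W$. ∎

### 4. Proof of Theorem 2

Let $c_0$ be a small absolute constant. Choose $1\le s_0\le\min\{s-1,2c_0p\}$ and $\varepsilon'\in[100\varepsilon,1]$. Let $S$ be a uniform subset of $\{2,\dots,p\}$ of size $s_0$, and let $j$ be a uniform element of $S$. With $e_i$ denoting the coordinate vectors, put
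$$z=\sqrt{\varepsilon'/s_0},\qquad\beta=\sqrt{1-\varepsilon'}\,e_1+z\sum_{i\in S}e_i,\qquad\gamma=\beta-ze_j .$$

Suppose that $n^*\le NG$, and take the procedure of Lemma 6. Let $\hat S=\{i\ge2:|\hat\beta_i|\ge z/2\}$, replaced by the empty set if it has more than $2s_0$ elements. On success, $\min_\pm|\hat\beta\pm\beta|^2\le2\varepsilon$, so thresholding makes at most $8\varepsilon/z^2\le0.08s_0$ errors. Hence
$$P(j\in\hat S)\ge0.64\cdot0.92>1/2. \tag{A.6}$$

In each comparison below, the reference signal $\Theta$ depends only on $\gamma$ and an independent Gaussian vector. Under $Q$, the index $j$ is then uniform on at least $p/2$ values, given $\gamma$, all Gaussian variables and all states. In particular,
$$Q(j\in\hat S)\le8c_0. \tag{A.7}$$
If $E_QV\le c_0/r$ with $\tau=N$, then Lemma 8 and (A.7) contradict (A.6), and so $n^*>NG$. The norm requirement of Lemma 8 will always follow from $aH\le r^{-7}$ and a chi-squared tail bound. Below, $c$ is a sufficiently small positive constant.

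**Step 1: the term $(s/\varepsilon)(1+p/M)$.** Take $G=1$, $\varepsilon'=100\varepsilon$ and the largest admissible $s_0$. Compare $\Theta=\gamma u^T$ with $\Theta'=\beta u^T$. Averaging over $j$ gives
$$E_QV\le Naz^2(2/p)\min\{5M,3p\}.$$
We may take $N=\lfloor c\max\{1,p/M\}/(az^2r)\rfloor$, which gives the first term.

In the remaining steps, $G=\lceil c_0H\rceil$.

**Step 2: the term $R$.** By Step 1 we may assume $M\le pH$. Take $s_0=1$ and $\varepsilon'=1$, so that $\gamma=0$. Compare $\Theta=0$ with $\Theta'=e_ju^T$. Under $Q$, both $j$ and $u$ are independent of the matrices $F_t$, so $E_QV\le10NaM/p$. Taking $N=\lfloor cp/(aMr)\rfloor$ gives $\lambda n^*\gtrsim R$.

**Step 3: a coupling, and the term $\sqrt{sH/\varepsilon}$.** Let $Z_{t,i}\in\mathbb R^G$ be row $i$ of $Z_t$, and put
$$\zeta_i=N^{-1/2}\sum_tZ_{t,i},\qquad\rho=Naz^2 .$$
With an independent $u_0\sim\mathcal N(0,I_G)$, define
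$$u'=\sqrt{\frac a{1+\rho}}\,(u_0+\sqrt\rho\,\zeta_j),\qquad v=\frac{\sqrt{1+\rho}-1}{\sqrt N}\,\zeta_j,$$
$$\Theta'=\gamma u'^T+e_jv^T,\qquad\Theta=\sqrt{\frac a{1+\rho}}\,\gamma u_0^T. \tag{A.8}$$

We claim that $(\gamma,j,(\Theta'+Z_t)_t)$ has the same law as $(\gamma,j,(\beta u^T+Z_t)_t)$. Condition on $(\gamma,j)$. The normalized sum of row $j$ is $\sqrt{1+\rho}\,\zeta_j$ in the first model and $\sqrt Nzu+\zeta_j$ in the second. Both $(u',\sqrt{1+\rho}\,\zeta_j)$ and $(u,\sqrt Nzu+\zeta_j)$ are centered Gaussian with covariance
$$\begin{pmatrix}a&\sqrt{a\rho}\\ \sqrt{a\rho}&1+\rho\end{pmatrix}\otimes I_G .$$
Each pair is independent of the deviations of row $j$ from its time average, and of the noise in the other rows. This proves the claim. Thus (A.6) also holds under $\Theta'$.

Since $|v|^2\le a|\zeta_j|^2$, both signals in (A.8) have squared norm at most $3a(|u_0|^2+|\zeta_j|^2)$, so Lemma 8 applies. Their difference is
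$$\Delta=\sqrt{\frac{a\rho}{1+\rho}}\,\gamma\zeta_j^T+e_jv^T .$$
For $w\in\mathbb R^p$, write $F_t[w]=(w\otimes I_G)^TF_t(w\otimes I_G)$. Using $\sqrt{1+\rho}-1\le\rho/2$, we obtain
$$V\le2a\rho\,\zeta_j^T\Gamma\zeta_j+\frac{\rho^2}{2N}\sum_{t\le N}\zeta_j^TF_t[e_j]\zeta_j,\qquad\Gamma=\sum_{t\le\tau}F_t[\gamma]. \tag{A.9}$$

The bound $F_t\preceq3I$ already gives $E_QV\le8(Na)^2z^2G$. Take $s_0$ and $\varepsilon'$ as in Step 1, and $N=\lfloor c/(az\sqrt{rG})\rfloor$. This gives $\lambda n^*\gtrsim\sqrt{sH/\varepsilon}$.

**Step 4: parameters for the last term.** By Step 3 we may assume $M\le pH$. Take
$$\varepsilon'=1,\qquad s_0=\min\big\{s-1,\ \lfloor2c_0\min\{p,M\}/G\rfloor\big\}.$$
Then $s_0\ge1$, and $s_0G$ is within a constant factor of $\min\{sH,p,M\}$. We must prove $\lambda n^*\gtrsim G\sqrt{s_0p/M}$. If $s_0M<p$, this follows from Step 2. Otherwise, put
$$N=\Big\lfloor\frac c{ar}\sqrt{\frac{s_0p}M}\Big\rfloor,\qquad B=C_3\frac{NM}p,$$
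where $C_3$ is a large absolute constant and $c$ is chosen after it. It suffices to contradict (A.6) for this $N$. Since $\rho=Na/s_0$ and $aG\le r^{-7}$,
$$\frac{s_0\rho^2M}p\le\frac{c^2}{r^2},\qquad\frac{NM}p\ge3rG. \tag{A.10}$$

Use the coupling (A.8). Define a symmetric $p\times p$ matrix $K_t$ by letting $w^TK_tw$ be the average of $\operatorname{tr}F_t[w]$ over a standard Gaussian value of $Z_t$, with $\omega_{t-1}$ held fixed. Then $K_t$ depends only on $(t,\omega_{t-1})$, and
$$0\preceq K_t\preceq3GI,\qquad\operatorname{tr}K_t\le5M .$$
The quantity $A_t(w)=\sum_{i\le t}w^TK_iw$ measures how much memory has been directed at $w$ up to time $t$. Let $\tau$ be the last $t\le N$ with $A_t(\gamma)\le4B$. This time is admissible in Lemma 8, and it depends only on $\gamma$ and the states.

**Step 5: before time $\tau$, coordinate $j$ stays hidden.** We prove
$$Q(V>1/r)\le6c_0/s_0. \tag{A.11}$$

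Consider the first term of (A.9). Under $Q$, the matrix $Z_t$ is independent of $\gamma$, $u_0$ and the earlier rounds. Thus $\operatorname{tr}F_t[\gamma]\in[0,3G]$ has conditional mean $\gamma^TK_t\gamma$. The inequality $e^x\le1+2x$ on $[0,1]$ gives
$$E_Q\exp\Big\{\frac{\operatorname{tr}\Gamma-2A_\tau(\gamma)}{3G}\Big\}\le1 .$$
By (A.10), $Q(\operatorname{tr}\Gamma>9B)\le e^{-B/(3G)}\le\delta$.

A $G\times G$ standard Gaussian matrix has operator norm above $2\sqrt G+x$ with probability at most $e^{-x^2/2}$. A union bound shows that, with probability at least $1-\delta$,
$$\sum_{i\in J}\zeta_i\zeta_i^T\preceq16rG\,I\qquad\text{for every set $J$ of $G$ rows}.$$
On this event, fewer than $G$ rows satisfy $\zeta_i^T\Gamma\zeta_i>16r\operatorname{tr}\Gamma$, however $\Gamma$ depends on the data. Under $Q$, the index $j$ is among them with probability at most $2G/p\le4c_0/s_0$. Outside these exceptional events, the first term of (A.9) is at most
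$$288\,a\rho rB=288\,C_3r\,s_0\rho^2M/p\le1/(2r).$$

For the second term, let $\mathsf D(\omega_{t-1},Z_t)$ be the block diagonal matrix with blocks $F_t[e_i]$, $i\le p$. It lies between $0$ and $3I$ and has trace at most $5M$. Stack the $\zeta_i$ into $\zeta=N^{-1/2}Z_t+\xi$. Here $\xi$ is Gaussian, independent of $Z_t$, with covariance at most $I$. For each fixed state $\omega$,
$$E\big[\exp\{\xi^T\mathsf D(\omega,Z_t)\xi/12\}\mid Z_t\big]\le e^{5M/6}.$$
There are $2^M$ states, so $E\max_\omega\xi^T\mathsf D(\omega,Z_t)\xi\le19M$. By (A.10),
$$E_Q\sum_{i\le p}\zeta_i^TF_t[e_i]\zeta_i\le6pG/N+38M\le40M .$$
Averaging over $j$, the second term of (A.9) has mean at most $40\rho^2M/p\le40c^2/(r^2s_0)$. It exceeds $1/(2r)$ with probability at most $c_0/s_0$. Adding the exceptional probabilities proves (A.11).

**Step 6: the time $\tau$ is usually $N$.** Put
$$D_t=A_t(\beta)+\frac1{s_0}\sum_{i\in S}A_t(e_i).$$
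Let $\tau_0$ be the first $t$ with $D_t>B$, or $N$ if there is none. The increments of $D_t$ are at most $6G\le B$, so $D_{\tau_0}\le2B$. Consequently,
$$A_{\tau_0}(\gamma)\le2D_{\tau_0}\le4B,\qquad A_{\tau_0}(e_j)\le2s_0B .$$
In particular, $\tau_0\le\tau$.

Write $\bar K=\sum_{t\le\tau_0}K_t$. Expanding $\beta^T\bar K\beta$ shows that $D_{\tau_0}$ is the average over $j\in S$ of
$$d_j=\sqrt{s_0}\,e_j^T\bar K\gamma+2e_j^T\bar Ke_j,\qquad\gamma=\beta-ze_j.$$
Hence $E_PD_{\tau_0}=E_Pd_j$. By the Cauchy–Schwarz inequality, $d_j\le(\sqrt8+4)s_0B\le7s_0B$. Also,
$$d_j\le U:=\sum_{t\le\tau}\big(\sqrt{s_0}\,|e_j^TK_t\gamma|+2e_j^TK_te_j\big).$$

Under $Q$ we can average over $j$ with $\gamma$, $\tau$ and all $K_t$ fixed. Since $|K_t\gamma|^2\le3G\,\gamma^TK_t\gamma$, we have $\sum_{t\le\tau}|K_t\gamma|\le\sqrt{12NGB}$. Using $s_0G\le M$,
$$E_QU\le\sqrt{\frac{24s_0GNB}p}+\frac{20NM}p\le B\Big(\sqrt{\frac{24}{C_3}}+\frac{20}{C_3}\Big).$$
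Apply Lemma 8 and (A.11) to $f=\min\{1,U/(7s_0B)\}$. This gives
$$P(D_N>B)\le\frac{E_PD_{\tau_0}}B\le7s_0E_Pf\le e^5\Big(\sqrt{\frac{24}{C_3}}+\frac{20}{C_3}+42c_0\Big)+14s_0\delta\le\frac14$$
for $C_3$ large and $c_0$ small. If $D_N\le B$, then $\tau=N$. Hence $P(\tau<N)\le1/4$.

Finally, apply Lemma 8 to $f=1\{\tau=N,\ j\in\hat S\}$. With (A.7) and (A.11),
$$P(j\in\hat S)\le\tfrac14+14e^5c_0+2\delta<\tfrac12 .$$
This contradicts (A.6) and proves the last term. ∎

### 5. Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3.* The extra term $H$ in Theorem 1(a) is at most $1/\lambda$. If $sH\le\min\{p,M\}$, Theorems 1 and 2 agree. If $p\ge s^2H$ and $M<sH$, then $R\ge sH$. Thus $\sqrt{sHR}\le R$, and they agree again. This proves (a).

In (b), $R\asymp H$. Theorem 2 gives the lower bound $s/\varepsilon+\sqrt{H\min\{sH,p\}}$ for $\lambda n^*$. Since $\sqrt{sH/\varepsilon}\le s/\varepsilon+H$, parts (a) and (c) of Theorem 1 give the matching upper bound. ∎

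*Proof of Corollary 4.* For large $M$, $\Phi\asymp s+\sqrt{sH}$. The term $\sqrt{sHR}$ is of at most this order exactly when $R\lesssim1+s/H$, that is, when $M\gtrsim pH^2/(s+H)$. This condition also controls $R$. For $s\le H$ it implies $M\gtrsim p$ and controls $sp/M$. For $s>H$, the term $sp/M$ is controlled exactly when $M\gtrsim p$. ∎

*Proof of Corollary 5.* With $H=\lceil(2/\lambda)^{1/(2\alpha)}\rceil$ equal slices, the variance of the curve within each slice is at most $H^{-2\alpha}\le\lambda/2$. So (C4) holds with $\lambda/2$, and Theorem 1(a) gives both upper bounds.

For the lower bounds, use the proof of Theorem 2 with $H=\lfloor\ell^{-C'}\lambda^{-1/(2\alpha)}\rfloor$ and $C'$ large. Since $\alpha\ge1/2$, the weak-signal assumption holds. With probability at least $1-\delta$, $\max_l|u_l|\le2\sqrt{ar}$. The curve in (A.5) is then continuous, with amplitude $O(\sqrt a)$ and sine pieces of length at least $2/H$. Its Hölder constant is $O(\sqrt aH^\alpha)$, which is at most one for $C'$ large. The distributions used in Lemma 6 therefore belong to the present class, apart from an event of negligible probability. Since $sH\le p$, Theorem 2 gives both lower bounds. ∎
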